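\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\trg}{trg}
\DeclareMathOperator{\cl}{cl}
\newcommand{\frakA}{\mathfrak{A}}
\newcommand{\frakB}{\mathfrak{B}}
\newcommand{\gaps}{\mathcal{G}}
\newcommand{\rH}{\widetilde{H}}

\title{Counting the Ways to Delay\\[4pt] Detection of a Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An informative action release sequence discloses actions of a maximal
strategy one at a time, so that no action can be deduced from its
predecessors. Erdmann \cite{deception} proved that every maximal strategy
in a fully controllable pure nondeterministic or pure stochastic graph
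with $n>1$ states contains at least one such sequence of length at least
$n-1$. Under the same hypotheses, we prove that every maximal strategy
contains at least
\[
\min\bigl\{(n-1)!,\ 2\,\lfloor n/2\rfloor!\,\lceil n/2\rceil!\bigr\}
\]
such sequences of length $n-1$. This bound is attained for every $n$,
already by directed graphs. If longer sequences are counted as well, the
exact minimum is given by the same formula with $3$ in place of the
factor $2$. Thus the count $(n-1)!$, previously known for one suitably
chosen strategy per goal state, is guaranteed for all maximal strategies
of such graphs precisely when $n\le5$. For every $n$, it does hold for
those maximal strategies that contain no informative sequence of
length $n$.
\end{abstract}

\tableofcontents

\section{Introductory Examples}\label{intro}

\subsection{A Ring with Some Two-Way Streets}

Six plazas are joined in a ring by one-way streets:
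\[
1\xrightarrow{e_1}2\xrightarrow{c_1}3\xrightarrow{e_2}4
\xrightarrow{c_2}5\xrightarrow{e_3}6\xrightarrow{c_3}1.
\]
A courier has secretly chosen a \emph{maximal strategy}, here a maximal
set of streets containing no directed cycle. She names its streets one at
a time to an observer who knows the map. She wants to name as many as
possible without naming one that the observer could already deduce. Any
five streets form a maximal strategy, so all $5!=120$ orders of her five
streets work.

Now open each street $c_j$ to traffic in the opposite direction, and call
the new transition $d_j$. The set
$\sigma=\{e_1,e_2,e_3,d_1,d_2,d_3\}$ is a maximal strategy of the new map.
Naming $d_j$ rules out $c_j$, and with it the trip around the ring. The
observer then knows that the strategy contains $e_1,e_2,e_3$, since these
streets lie on no other cycle. The courier must therefore name any $e$'s
before any $d$'s. This leaves her $36$ sequences of length six and $72$ of
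length five. Her strategy is larger than before, yet she has only $108$
ways to make at least five informative statements.

We will see that neither $72$ nor $108$ can be lowered in any fully
controllable pure graph with six states. The example also shows the shape
of the general argument. A release has two phases, and each phase
contributes one factorial.

\subsection{An Action with Two Targets}

Consider four states $s,t,u,v$ and the actions
\[
e_1=s\to t,\quad e_2=s\to u,\quad f_1=t\to s,\quad f_2=u\to s,\quad
a_1=s\to v,\quad a_2=v\to\{t,u\},
\]
where an adversary picks the outcome of $a_2$. The set
$\{e_1,e_2,a_1,a_2\}$ is a maximal strategy. Each of the pairs
$\{e_1,e_2\}$ and $\{a_1,a_2\}$ identifies it, because each excludes both
$f_1$ and $f_2$. An informative sequence of length three must begin with
one action from each pair, and there are $16$ such sequences.

Once $a_1$ is known, the single action $a_2$ excludes two alternatives
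that are otherwise unrelated. Controlling inferences of this kind is the
main difficulty in the nondeterministic setting.

\section{Review of Prior Work and Notation}\label{review}

All graphs and complexes are finite. We write $X+a$ for $X\cup\{a\}$ and
$X-a$ for $X\setminus\{a\}$. Homology is reduced, with coefficients in
$\mathbb{F}_2$.

\subsection{Graphs and Strategies}

We use the model of \cite{deception}. A \emph{graph} $G=(V,\frakA)$ has
states $V$ and actions $\frakA$. An action $a$ has a source $\src(a)\in V$
and a nonempty target set $\trg(a)\subseteq V$. It is
\emph{nondeterministic} or \emph{stochastic}, and in the latter case it
carries a strictly positive probability distribution $p_a$ on $\trg(a)$.
An action with one target counts as both. The graph is \emph{pure} if all
its actions are nondeterministic or all are stochastic.

An action with source in $Z\subseteq V$ \emph{moves off} $Z$ if it is
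nondeterministic and has no target in $Z$, or is stochastic and has some
target outside $Z$. A set of actions is a \emph{strategy} if each of its
nonempty subsets $\beta$ has a member that moves off $\src(\beta)$. The
graph is \emph{fully controllable} if each nonempty set of states has the
form $V\setminus\src(\tau)$ for some strategy $\tau$. That set is the
\emph{goal} of $\tau$.

\subsection{Informative Action Release Sequences}

For a strategy $\gamma$, let $\cl(\gamma)$ be the intersection of all
maximal strategies containing $\gamma$. These are the actions an observer
can deduce from $\gamma$. The operator $\cl$ is monotone and idempotent.
It is denoted $\phi_A\circ\psi_A$ in \cite{deception}.

Fix a maximal strategy $\sigma$ and let $\gamma\subseteq\sigma$. A
sequence $x_1,\dots,x_k$ of actions of $\sigma$ is \emph{informative after
$\gamma$} if
\[
x_i\notin\cl\bigl(\gamma\cup\{x_1,\dots,x_{i-1}\}\bigr)
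\qquad\text{for } i=1,\dots,k.
\]
Let $N_k(\gamma)$ be the number of such sequences. For $\gamma=\emptyset$
they are the \emph{informative action release sequences} contained in
$\sigma$, abbreviated \emph{iars}.

A set $I\subseteq\sigma$ is \emph{independent over $\gamma$} if
$x\notin\cl(\gamma\cup(I-x))$ for all $x\in I$. Every sequence of distinct
members of such a set is informative after $\gamma$. A set
$\Omega\subseteq\sigma$ \emph{blocks} an action $f\notin\sigma$ if
$\Omega+f$ is not a strategy. By maximality, $\sigma$ blocks every action
outside it.

The following facts are immediate from the definitions.
\begin{enumerate}
\item If $\rho\subseteq\sigma$ and $\gamma\subseteq\cl(\rho)$, then every
sequence informative after $\rho$ is informative after $\gamma$.
\item If $\omega$ is a strategy and $\omega+x$ is not, then
$x\notin\cl(\gamma)$ for every $\gamma\subseteq\omega$.
\item If $\Omega$ does not block $f$, then neither does $\cl(\Omega)$.
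(Extend $\Omega+f$ to a maximal strategy.) If in addition $\Omega+x$
blocks $f$, it follows that $x\notin\cl(\Omega)$.
\end{enumerate}

\subsection{Known Bounds}

Let $G$ be fully controllable with $n>1$ states. The two closest results
are due to Erdmann.
\begin{itemize}
\item For each state $v$, \emph{some} maximal strategy with goal $\{v\}$
contains at least $(n-1)!$ iars of length at least $n-1$
\cite[Section~13.2 and Appendix~H]{privacy}.
\item If $G$ is pure, then \emph{every} maximal strategy contains at least
\emph{one} iars of length at least $n-1$ \cite[Theorem~4]{deception}.
\end{itemize}
The constructions behind the second result allow certain groups of
actions to be permuted, but the sizes of those groups depend on the graph.
We know of no earlier bound that grows with $n$ and holds for all maximal
strategies.

Several ideas below have earlier sources. Homology is used to produce many
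release sequences in \cite[Appendix~G]{privacy}. Related lower bounds for
lattices with nonzero homology were proved by Meshulam \cite{meshulam} and
Athanasiadis \cite{athanasiadis}. Hierarchical cyclic subgraphs and
cycle-breaking sets come from \cite{deception}, as does the idea of
replacing an action absent from $\sigma$ by an action of $\sigma$ that
helps exclude it. The stochastic proof uses minimal positively spanning
sets, for which see Davis \cite{davis}.

\section{Basic Tools}\label{tools}

Put $m_n=\lfloor n/2\rfloor!\,\lceil n/2\rceil!$, the least value of
$p!\,(n-p)!$. Our main result is the following.

\begin{theorem}[Counting Informative Action Release Sequences]\label{main}
Let $G$ be a fully controllable graph with $n>1$ states that is pure
nondeterministic or pure stochastic. Let $\sigma$ be any maximal strategy
of $G$.
\begin{itemize}
\item[(a)] $\sigma$ contains at least $\min\{(n-1)!,\,2m_n\}$ iars of
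length $n-1$.
\item[(b)] $\sigma$ contains at least $\min\{(n-1)!,\,3m_n\}$ iars of
length at least $n-1$.
\item[(c)] If $\sigma$ contains no iars of length $n$, then it contains at
least $(n-1)!$ iars of length $n-1$.
\end{itemize}
For every $n>1$, each bound is attained by a maximal strategy in a
strongly connected directed graph with $n$ states.
\end{theorem}

\noindent\textbf{Comment:} Both minima equal $(n-1)!$ for $n\le5$. For
$n\ge6$ they equal $2m_n$ and $3m_n$ and are smaller than $(n-1)!$.
Asymptotically, $2m_n\sim\sqrt{2\pi n}\;n!/2^n$.

\medskip
This section reduces (a)--(c) to a single property, called viability.
Sections~\ref{nondet} and~\ref{stoch} establish that property for the two
kinds of pure graph, and Section~\ref{extremal} proves sharpness. The
maximal strategy $\sigma$ is fixed throughout.

\begin{definition}[Rich Sets and Viable Triples]\label{viable}
A set $\gamma\subseteq\sigma$ is \emph{$r$-rich} if both $N_r(\gamma)$ and
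$N_{r+1}(\gamma)$ are at least $(r+1)!$. For $\gamma,T\subseteq\sigma$,
the triple $(\gamma,T,r)$ is \emph{viable} if one of the following holds:
\begin{itemize}
\item[(i)] $r=0$.
\item[(ii)] $r\ge1$, $T=\emptyset$, and $\gamma$ is $r$-rich.
\item[(iii)] $r\ge1$, $T\ne\emptyset$, and for each $a\in T$ we have
$a\notin\cl(\gamma)$ and there is a viable triple $(\gamma+a,T_a,r-1)$
with $T_a\subseteq T-a$.
\end{itemize}
\end{definition}

Here $\gamma$ has been released, $r$ more actions are wanted, and $T$
holds the current candidates of the first phase. If the candidates run
out early, richness supplies a second phase. For instance, $\gamma$ is
$r$-rich whenever some set of at least $r+1$ actions is independent over
it.

\begin{lemma}[Counting in Two Phases]\label{count}
If $(\emptyset,T,n-1)$ is viable for some $T$, then (a)--(c) of
Theorem~\ref{main} hold for $\sigma$.
\end{lemma}

\begin{proof}
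Fix $c\in\{2,3\}$ and put $\nu_r(\gamma)=N_r(\gamma)+(c-2)N_{r+1}(\gamma)$.
Define
\[
h_r(p)=c\,p!\,(r+1-p)!\quad(1\le p<r),\qquad h_r(r)=r!.
\]
We claim that if $(\gamma,T,r)$ is viable with $r\ge1$ and
$T\ne\emptyset$, then $\nu_r(\gamma)\ge h_r(p)$ for some
$1\le p\le\min\{|T|,r\}$. This is clear for $r=1$, so let $r\ge2$.

Suppose $T_a=\emptyset$ for some $a\in T$. Then $\gamma+a$ is
$(r-1)$-rich. A sequence informative after $\gamma+a$ does not contain
$a$. It is informative after $\gamma$, and remains so when $a$ is placed
in front of it. Hence
\[
N_r(\gamma)\ge N_{r-1}(\gamma+a)+N_r(\gamma+a)\ge2\,r!,
\qquad N_{r+1}(\gamma)\ge N_r(\gamma+a)\ge r!.
\]
So $\nu_r(\gamma)\ge c\,r!=h_r(1)$.

Otherwise the induction hypothesis applies to every $a\in T$. Apply it to
one that minimizes $\nu_{r-1}(\gamma+a)$. For some
$1\le p\le\min\{|T|-1,r-1\}$ we obtain
\[
\nu_r(\gamma)\ge\sum_{a\in T}\nu_{r-1}(\gamma+a)
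\ge(p+1)\,h_{r-1}(p)=h_r(p+1).
\]
This proves the claim.

Every $h_{n-1}(p)$ is at least $\min\{(n-1)!,\,c\,m_n\}$, which gives (a)
and (b) when the initial $T$ is nonempty. When it is empty,
$N_{n-1}(\emptyset)\ge n!$.

Under the hypothesis of (c), case (ii) of Definition~\ref{viable} never
occurs in the recursion from $(\emptyset,T,n-1)$, since it would produce
an iars of length $n$. Induction on $r$ then shows that each triple
$(\gamma,T',r)$ in the recursion has $|T'|\ge r$ and $N_r(\gamma)\ge r!$.
\end{proof}

The next lemma derives viability from homology. It involves auxiliary
vertices, called \emph{tokens}, which stand for releases postponed to the
second phase.

\begin{lemma}[Viability from Homology]\label{homology}
Let $S\subseteq\sigma$, and let $\Theta$ be a simplicial complex on the
disjoint union of $S$ and a set of tokens. Assume:
\begin{itemize}
\item[(i)] $\rH_{n-2}(\Theta)\ne0$.
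\item[(ii)] If $\xi\in\Theta$ and $a\in S\cap\cl(\xi\cap S)$, then
$\xi+a\in\Theta$.
\item[(iii)] If $r\ge1$ and the link of a simplex $\gamma\subseteq S$ has
a nonzero $(r-1)$-cycle whose vertices are all tokens, then $\gamma$ is
$r$-rich.
\end{itemize}
Then $(\emptyset,T,n-1)$ is viable for some $T$.
\end{lemma}

\begin{proof}
For a simplex $\gamma\subseteq S$ and a vertex set $B$ disjoint from it,
let $\Lambda(\gamma,B)=\{\xi\subseteq B\mid\gamma\cup\xi\in\Theta\}$. We
show by induction on $r$ that if $B$ is inclusion-minimal with
$\rH_{r-1}(\Lambda(\gamma,B))\ne0$, then $(\gamma,B\cap S,r)$ is viable.
By (i), this suffices.

The case $r=0$ is trivial, and (iii) covers $B\cap S=\emptyset$. So let
$r\ge1$ and $a\in B\cap S$. Minimality of $B$ gives $\gamma+a\in\Theta$.
If $a\in\cl(\gamma)$, then (ii) makes $\Lambda(\gamma,B)$ a cone with apex
$a$, which has no homology. Thus $a\notin\cl(\gamma)$. In the
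Mayer--Vietoris sequence
\[
\rH_{r-1}(\Lambda(\gamma,B-a))\longrightarrow
\rH_{r-1}(\Lambda(\gamma,B))\longrightarrow
\rH_{r-2}(\Lambda(\gamma+a,B-a)),
\]
the first group vanishes by minimality, so the last is nonzero. Choose a
minimal $B'\subseteq B-a$ with $\rH_{r-2}(\Lambda(\gamma+a,B'))\ne0$, and
take $T_a=B'\cap S$.
\end{proof}

\section{The Nondeterministic Setting}\label{nondet}

In this section $G$ is fully controllable and pure nondeterministic, with
$n>1$ states. We choose the set $S$ and the tokens, show that the tokens
can be exchanged for informative actions in factorially many ways, and
then build $\Theta$.

A \emph{path to $z$} is a sequence of actions $a_1,\dots,a_k$ with
$\src(a_{i+1})\in\trg(a_i)$ for $i<k$ and $z\in\trg(a_k)$. It is
\emph{closed} if $z=\src(a_1)$. A set of nondeterministic actions is a
strategy exactly when it contains no closed path. Consequently a path in
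$\sigma$ repeats no action, and two paths in $\sigma$ cannot contain the
same two actions in opposite orders.

\subsection{Hierarchical Cyclic Graphs and Laps}

We use two results from \cite{deception}, restated in the form needed
here.

\begin{lemma}[Hierarchical Cyclic Subgraphs
{\cite[Lemmas~10 and~15]{deception}}]\label{hier}
There is a rooted tree of subsets of $V$, with root $V$ and with the
singletons as leaves, that has the following properties. Each
\emph{node} (nonleaf) $M$ is partitioned by its children $C_1,\dots,C_k$,
with $k\ge2$, and has \emph{cycle actions} $a_1,\dots,a_k\in\frakA$ with
$\src(a_i)\in C_i$ and $\trg(a_i)\subseteq C_{i+1}$, indices modulo $k$.
Every set of cycle actions that omits at least one cycle action of each
node is a strategy.
\end{lemma}

Sets of this last kind are called \emph{cycle-breaking}. Fix such a tree
and let $\frakB$ be the set of all cycle actions. Each $a\in\frakB$
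belongs to a unique node $M(a)$. Let $C(a)$ be the child of $M(a)$
containing $\src(a)$. We say that $a$ is \emph{above} $g$, and write
$a\succ g$, if $M(g)\subseteq C(a)$. This relation is transitive. The set
$O_g$ of actions above $g$ has one member for each proper ancestor of
$M(g)$, so it is totally ordered.

\begin{definition}[Laps]
A \emph{lap from $a$} is a path in $\frakB$ that begins with $a$, leads to
a state of $C(a)$, and uses only actions whose nodes are contained in
$M(a)$.
\end{definition}

\begin{lemma}[Properties of Laps]\label{laps}\
\begin{itemize}
\item[(a)] A path in $\frakB$ that begins with $g$ and leads to a state of
$C(g)$ either is a lap or ends with a lap from some $a\succ g$.
\item[(b)] A lap from $a$ contains every cycle action of $M(a)$.
\item[(c)] At most one cycle action of a given node begins a lap contained
in $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
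(a) Consecutive actions of the path have intersecting, hence nested,
nodes. So one node $M$ occurring on the path contains all the others. Let
$C$ be the child of $M$ containing $C(g)$. Only cycle actions of $M$ carry
the path from one child of $M$ to another. The first of them on the path,
say $a$, therefore has $C(a)=C$, and the part of the path starting at $a$
is a lap. If this is not the whole path, then $M(g)\ne M$, so
$M(g)\subseteq C$.

(b) The lap leaves $C(a)$ and returns to it, and it can pass between the
children of $M(a)$ only in their cyclic order.

(c) By (b), two such actions would occur in opposite orders on two paths
in $\sigma$.
\end{proof}

\subsection{Anchors and Gaps}

Let $F=\frakB\setminus\sigma$. A \emph{return path} for $f\in F$ is a path
in $\sigma$ from a target of $f$ to $\src(f)$. A subset of $\sigma$ blocks
$f$ exactly when it contains a return path for $f$. For $R\subseteq V$,
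put
\[
\sigma_R=\{a\in\sigma\mid\src(a)\in R\},\qquad
A(R)=\{a\in\sigma\cap\frakB\mid\trg(a)\cap R=\emptyset\}.
\]

\begin{construction}[Anchors and Gaps]\label{constr}\
\begin{enumerate}
\item Choose an inclusion-minimal $R\subseteq V$ such that
$\sigma_R\cup(A(R)\setminus O_f)$ blocks $f$ for every $f\in F$. This is
possible since $\sigma_V=\sigma$. Call the states of $R$ \emph{anchors}.
Write $A=A(R)$ and $U=\sigma_R\cup A$.

\item For each $y\in R$, choose $f_y\in F$ not blocked by
$\sigma_{R-y}\cup(A\setminus O_{f_y})$. It exists by minimality of $R$,
because $A\subseteq A(R-y)$.

\item Start from the set $\sigma_{R-y}\cup(A\setminus O_{f_y})$ and
examine the remaining actions of $A$, which lie in $O_{f_y}$, from lowest
to highest. Add each one unless doing so would block $f_y$. Let $\Omega_y$
be the resulting set and $K_y=A\setminus\Omega_y$ the set of rejected
actions.

\item The set $\Omega_y\cup\sigma_{\{y\}}$ blocks $f_y$ by step 1, while
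$\cl(\Omega_y)$ does not by Fact~3. Choose
$b_y\in\sigma_{\{y\}}\setminus\cl(\Omega_y)$.

\item Put
\[
K=\bigcup_{y\in R}K_y,\qquad
F_0=\{f\in F\mid\trg(f)\cap R=\emptyset\},\qquad
\gaps=K\cup F_0,\qquad S=A\setminus K.
\]
Call the members of $\gaps$ \emph{gaps}.
\end{enumerate}
\end{construction}

The first phase will release actions of $S$, and the tokens will be the
anchors and the gaps. For each anchor $y$, the set $\Omega_y$ contains $S$
and every $b_{y'}$ with $y'\ne y$, but it does not contain $b_y$.

We will repeatedly use the following consequence of the definition of $U$.
\begin{quote}
$(*)$ If a path begins with an action that has no target in $R$ and
continues in $U$, then all its later actions lie in $A$ and have sources
outside $R$.
\end{quote}
In particular, $(*)$ applies to paths that begin with a gap and continue
in $U$.

\begin{definition}[Exposure]
Let $f\in F$, $\Omega\subseteq U$ and $a\in A$. The pair $(f,\Omega)$
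\emph{exposes} $a$ if $\Omega$ does not block $f$, while $\Omega+a$
contains a return path for $f$ that ends with a lap from $a$.
\end{definition}

\begin{lemma}[Structure of Gaps]\label{gaplemma}\
\begin{itemize}
\item[(a)] The pair $(f_y,\Omega_y)$ exposes every $a\in K_y$.
\item[(b)] Every $f\in F_0$ has a return path $P\subseteq A$ such that the
closed path $f,P$ is a lap.
\item[(c)] Distinct gaps have distinct nodes. For a gap $g$, all other
cycle actions of $M(g)$ lie in $S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) When $a$ was rejected, it completed a return path for $f_y$ with the
actions then present. This path leads to $\src(f_y)\in C(a)$. If its part
starting at $a$ were not a lap, Lemma~\ref{laps}(a) and $(*)$ would give a
later action $a'\succ a$ in $A$ with source outside $R$. Step 3 had not
yet added such an action.

(b) Take a return path $P$ in $\sigma_R\cup(A\setminus O_f)$. By $(*)$ it
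lies in $A\setminus O_f$. Now apply Lemma~\ref{laps}(a).

(c) By (a), (b) and $(*)$, each gap $g$ begins a lap whose later actions
lie in $A$. So the other cycle actions of $M(g)$ lie in $A$. Two gaps with
the same node would therefore both lie in $A$, hence in $K$, contrary to
Lemma~\ref{laps}(c). Thus the other cycle actions lie in $A\setminus K$.
\end{proof}

\subsection{Counting the Second Phase}

\begin{lemma}[Exchanging Tokens for Actions]\label{second}
Let $\rho\subseteq S$ be cycle-breaking and let $J\subseteq\gaps$. For
each $g\in J$, let $e_g$ be a cycle action of $M(g)$ outside $\rho+g$. Put
\[
\Pi=\{b_y\mid y\in R\}\cup\{e_g\mid g\in J\},\qquad q=|\Pi|=|R|+|J|.
\]
For each $k\le q$, at least $q!/(q-k)!$ sequences of length $k$, with
actions in $\Pi\cup K$, are informative after $\rho$.
\end{lemma}

The set $\Pi$ need not be independent over $\rho$, because releasing $b_y$
may imply $e_g$ when $g\in K_y$. In compensation, $g$ itself can be
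released in place of $b_y$. We will build sequences from the last action
to the first and show that these substitutions make up for all the lost
choices.

For the rest of this subsection, fix the data of Lemma~\ref{second} and
let $L=K\setminus\Pi$. The sets $\rho$, $\Pi$ and $L$ are disjoint subsets
of $U$. A \emph{stock} is a set $X$ with
$\rho\subseteq X\subseteq\rho\cup\Pi\cup L$, and its \emph{weight} is
$|X\cap\Pi|$. One may think of $X$ as the actions allowed to precede the
part of the sequence already built. For a gap $g$, put
\[
X_g=X\setminus\{a\in L\mid a\succ g\}.
\]
Note that $X_g\subseteq X_a$ when $a\succ g$.

\begin{lemma}[Confinement]\label{confine}
Let $X$ be a stock. Suppose a path begins with a gap $g$, continues in
$U$, and leads to a state of $C(g)$. If every action on it whose node
properly contains $M(g)$ lies in $X_g$, then the path is a lap.
\end{lemma}

\begin{proof}
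By $(*)$ the path lies in $\frakB$. If it is not a lap, it ends with a lap
from some $a\succ g$, and that lap lies in $\sigma$. All cycle actions of
$M(a)$ then lie in $X_g$. By $(*)$, none of them is an action $b_y$. The
set $\rho\cup\{e_h\mid h\in J\}$ is cycle-breaking, since it agrees with
$\rho$ on nodes that have no gap and it contains no gap. Hence some cycle
action $a'$ of $M(a)$ lies in $L$. By Lemma~\ref{gaplemma}(a), $a'$ also
begins a lap in $\sigma$, so $a'=a$ by Lemma~\ref{laps}(c). This
contradicts $a\in X_g$.
\end{proof}

\begin{definition}[Ripe Gaps]
A gap $g\in J$ is \emph{pending} in a stock $X$ if $e_g\in X$. A pending
gap $g$ is \emph{ripe} in $X$ if there are $f\in F$ and a return path
$P\subseteq U$ for $f$ such that
\begin{itemize}
\item[(i)] the closed path $f,P$ ends with a lap from $g$, possibly the
whole path, and
\item[(ii)] $(X_g\cup P)-e_g$ does not block $f$.
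\end{itemize}
\end{definition}

Here $e_g\in P$ by Lemma~\ref{laps}(b). A ripe gap stays ripe in every
smaller stock in which it is still pending.

\begin{lemma}[Sources of Ripeness]\label{ripe}
Let $g$ be pending in $X$.
\begin{itemize}
\item[(a)] If $g\in F_0$, then $g$ is ripe.
\item[(b)] If $(f,\Omega)$ exposes $g$ by a return path $P$, and
$X_g-g\subseteq\Omega$, then $g$ is ripe, with this $f$ and $P$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $f=g$ and $P$ as in Lemma~\ref{gaplemma}(b). A return path in
$(X_g\cup P)-e_g$, preceded by $g$, would be a lap by Lemma~\ref{confine}.
It would then contain $e_g$, which is impossible.

(b) Suppose $(X_g\cup P)-e_g$ contains a return path $P'$. This set lies
in $\Omega+g$, so $P'$ contains $g$. An action following $g$ on $P'$
cannot precede $g$ on $P$. It therefore lies in $X_g$ or in the final lap
of $P$. By Lemma~\ref{confine}, the part of $P'$ starting at $g$ is a lap.
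Again it would contain $e_g$.
\end{proof}

\begin{lemma}[Detours]\label{detour}
Let $X$ be a stock, let $g\in J$, and let $a\in K$ be above $g$. Let
$P\subseteq U$ be a return path for $f\in F$ such that $f,P$ ends with a
lap from $g$. Suppose that
\[
P-e_g\subseteq\Omega\subseteq X_a\cup P,
\]
that $\Omega$ does not block $f$, and that $\Omega+a$ does. Then
$(f,\Omega)$ exposes $a$, and all other cycle actions of $M(a)$ lie
in $X$.
\end{lemma}

\begin{proof}
Let $P'$ be a return path in $\Omega+a$. It contains $a$. Consider an
action $x$ following $a$ on $P'$ with $M(x)\supseteq M(a)$. If $x$ lay on
$P$, it would precede the lap from $g$, and hence precede $e_g$. Following
$P$ through $x$ and then continuing along $P'$ would give a return path in
$\Omega$. So $x\notin P$, and therefore $x\in X_a$.

Since $\src(f)\in C(g)\subseteq C(a)$, Lemma~\ref{confine} shows that the
part of $P'$ starting at $a$ is a lap. The other cycle actions of $M(a)$
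are among the actions $x$ just considered.
\end{proof}

Call a stock $X$ \emph{good} if every pending gap either is ripe or lies
in $X\cap K_y$ for some anchor $y$ with $b_y\in X$.

\begin{lemma}[Choices for the Last Action]\label{last}
A good stock $X$ of weight $w\ge1$ has $w$ distinct members $x$ with the
following property: there is a good stock $X'\subseteq X$ of weight $w-1$
such that $x\notin\cl(X')$.
\end{lemma}

\begin{proof}
We assign an action $x$ and a stock $X'$ to each member of $X\cap\Pi$.

\medskip\noindent
\emph{Case I: the member is $b_y$.} Take $x=b_y$ and
\[
X'=X\cap\Omega_y=X\setminus(K_y+b_y).
\]
The weight drops by one, and $x\notin\cl(X')$ by step 4 of
Construction~\ref{constr}. Pending gaps in $K_y$ are ripe in $X'$ by
Lemmas~\ref{gaplemma}(a) and~\ref{ripe}(b). Any other pending gap that was
not ripe in $X$ lies in $X\cap K_{y'}$, for some $y'\ne y$ with
$b_{y'}\in X$. Both that gap and $b_{y'}$ remain in $X'$. So $X'$ is good.

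\medskip\noindent
\emph{Case II: the member is $e_g$, and $g$ is ripe.} Take $x=e_g$, and
let $f$ and $P$ show ripeness. Start from $(X_g\cup P)-e_g$ and examine
the actions of $X\setminus X_g$ from lowest to highest. Add each one
unless doing so would block $f$. Let $\Omega$ be the result, and take
$X'=X\cap\Omega$. The weight drops by one. Since $\Omega$ does not block
$f$ and $\Omega+e_g$ contains $P$, Fact~3 gives $x\notin\cl(X')$.

When an action $a$ is rejected, the current set contains $P-e_g$ and lies
in $X_a\cup P$. By Lemma~\ref{detour}, that set together with $f$ exposes
$a$, and then so does $(f,\Omega)$. Thus every rejected action that is
pending in $X'$ is ripe there, by Lemma~\ref{ripe}(b). No other gap and no
action $b_y$ has left the stock, so $X'$ is good.

\medskip
In the remaining cases the member is $e_g$ and $g$ is not ripe. Since $X$
is good, we may fix $y$ with $g\in X\cap K_y$ and $b_y\in X$. Because
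$K_y\cap\Pi\subseteq\{b_y\}$, either $g\in L$ or $g=b_y$.

\medskip\noindent
\emph{Case III: $g\in L$.} Take $x=g$ and the good stock
$X'=X\cap\Omega_y$ of Case~I. Since $(f_y,\Omega_y)$ exposes $g$, Fact~3
gives $x\notin\cl(X')$.

\medskip\noindent
\emph{Case IV: $g=b_y$.} Take $x=e_g$. Every member of $K_y-g$ lies in $L$
and is comparable with $g$. Let
\[
D=\{d\in X\cap K_y\mid g\succ d\},\qquad Y=X\setminus D.
\]
Then $Y$ is a stock of weight $w$ with $Y_g-g\subseteq\Omega_y$. So $g$ is
ripe in $Y$ by Lemma~\ref{ripe}(b). The procedure of Case~II, applied to
$Y$, gives a stock $X'$ of weight $w-1$ with $e_g\notin\cl(X')$. It
removes no action $b_{y'}$, and any pending gap it removes becomes ripe.
To see that $X'$ is good, it remains to show that each $d\in D$ pending in
$X'$ is ripe there.

Let $P$ be a return path by which $(f_y,\Omega_y)$ exposes $d$. All
members of $K_y$ in $X'-g$ lie in $L$ and are above $d$, so
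$X'_d-g\subseteq\Omega_y$. Lemma~\ref{ripe}(b), applied to the stock
$X'-g$, shows that
\[
\Omega'=\bigl((X'_d-g)\cup P\bigr)-e_d
\]
does not block $f_y$. Moreover $P-e_d\subseteq\Omega'\subseteq X'_g\cup P$.
If $\Omega'+g$ blocked $f_y$, then Lemma~\ref{detour}, with $d$ and $g$ in
the roles of $g$ and $a$, would give $e_g\in X'$. That is false. Hence
$(X'_d\cup P)-e_d\subseteq\Omega'+g$ does not block $f_y$, and $d$ is
ripe.

\medskip
In Cases I, II and IV the action $x$ is the given member of $\Pi$. In
Case~III it is the gap $g\notin\Pi$, which determines that member. So the
$w$ chosen actions are distinct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{second}]
We show by induction on $k$ that a good stock $X$ of weight $w\ge k$
supplies at least $w!/(w-k)!$ sequences of length $k$ in $X\setminus\rho$
that are informative after $\rho$. This is trivial for $k=0$. For $k\ge1$,
take any of the $w$ pairs $(x,X')$ from Lemma~\ref{last}, and append $x$
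to any sequence of length $k-1$ supplied by $X'$. The result is
informative after $\rho$ because $x\notin\cl(X')$. Different choices of
$x$ give different sequences, which proves the count.

Finally, the stock $\rho\cup\Pi\cup L$ has weight $q$. It is good by
Lemma~\ref{ripe}(a), since it contains $K$ and every $b_y$.
\end{proof}

\subsection{Informative Action Release Sequences for Maximal Strategies}

\begin{construction}[The Token Complex]\label{complex}
Give each $a\in\frakB$ a \emph{label} $\ell(a)\in\trg(a)$, choosing an
anchor whenever $a$ has a target in $R$. Put $\ell(y)=y$ for $y\in R$. The
actions of $\frakB$ with no target in $R$ are exactly those of
$S\cup\gaps$. Define $\pi:\frakB\to S\cup\gaps\cup R$ by $\pi(a)=a$ for
these actions and $\pi(a)=\ell(a)$ for the others. Let $\Theta$ be the
simplicial complex generated by the sets
\[
\pi(\tau)\cup\bigl(S\cap\cl(\tau\cap S)\bigr),
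\qquad\tau\subseteq\frakB\text{ cycle-breaking}.
\]
Its tokens are the members of $\gaps\cup R$.
\end{construction}

The next proof is a parity count in the style of Sperner's lemma.

\begin{lemma}[Homology of the Token Complex]\label{degree}
$\rH_{n-2}(\Theta)\ne0$.
\end{lemma}

\begin{proof}
The cycle-breaking sets form a complex $\Sigma$. It is the join, over all
nodes, of the boundary of the simplex on the node's cycle actions. A node
with $k$ children contributes $k-1$ actions to each maximal simplex. Thus
a maximal simplex has $|C|-1$ actions whose nodes lie inside any given
member $C$ of the tree, and $\Sigma$ is a sphere of dimension $n-2$.

Let $\partial V$ be the complex of proper subsets of $V$. The labels
occurring on the generator of $\Theta$ defined by $\tau$ are targets of
actions in the strategy $\cl(\tau)$. They cannot exhaust $V$, since
otherwise walking backward would produce a closed path in that strategy.
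So we have simplicial maps
\[
\Sigma\xrightarrow{\ \pi\ }\Theta\xrightarrow{\ \ell\ }\partial V,
\]
whose composite sends each action to its label.

We claim that for each $v\in V$ exactly one maximal cycle-breaking set
$\tau$ has label set $V-v$. We use induction on the tree, the case of a
leaf being trivial. Such a $\tau$ has distinct labels. Its actions inside
a child $C$ of $V$ therefore use all states of $C$ but one as labels. If
$v\in C$, the unused state is $v$, and the cycle action of $V$ entering
$C$ must be omitted. All other cycle actions of $V$ then lie in $\tau$. In
each other child, the unused state must be the label of the entering cycle
action. By induction, these requirements can be met in exactly one way in
every child, and the resulting set has label set $V-v$.

The fundamental cycle of $\Sigma$ thus maps to a cycle of $\partial V$ in
which $V-v$ has coefficient $1$. A nonzero cycle of top dimension is not a
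boundary. The composite is therefore nonzero on $\rH_{n-2}$, and it
factors through $\rH_{n-2}(\Theta)$.
\end{proof}

\begin{theorem}[Pure Nondeterministic Graphs]\label{thmnondet}
Assertions (a)--(c) of Theorem~\ref{main} hold for every maximal strategy
in a fully controllable pure nondeterministic graph with $n>1$ states.
\end{theorem}

\begin{proof}
By Lemma~\ref{count}, it suffices to verify the hypotheses of
Lemma~\ref{homology} for $\Theta$. Hypothesis (i) is Lemma~\ref{degree}.
Hypothesis (ii) holds because $\pi(\tau)\cap S=\tau\cap S$ and $\cl$ is
monotone and idempotent.

For (iii), let $r\ge1$ and let $\zeta$ be a nonzero $(r-1)$-cycle of
tokens in the link of $\gamma\subseteq S$. Since $\partial\zeta=0$, no
vertex belongs to every simplex in the support of $\zeta$. In particular,
$\zeta$ involves at least $r+1$ tokens. For each simplex $\varphi$ in the
support, there is a cycle-breaking $\tau$ with
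\begin{equation}\label{face}
\gamma\subseteq\cl(\tau\cap S)\qquad\text{and}\qquad
\varphi\cap\gaps\subseteq\tau.
\end{equation}

Suppose first that $R\ne\emptyset$. Choose $\varphi$ omitting some anchor,
and choose $\tau$ as in \eqref{face}. Put $\rho=\tau\cap S$ and
$J=\varphi\cap\gaps$. For $g\in J$, let $e_g$ be a cycle action of $M(g)$
outside $\tau$. Lemma~\ref{second} applies with
\[
q=|R|+|J|\ge|\varphi|+1=r+1.
\]
Taking $k=r$ and $k=r+1$ shows that $\rho$ is $r$-rich. By Fact~1, so is
$\gamma$.

Suppose now that $R=\emptyset$. Then $K=\emptyset$, and all tokens lie in
$F_0$. For each token $g$ occurring in $\zeta$, use \eqref{face} to choose
a cycle-breaking $\tau_g\ni g$ with $\gamma\subseteq\cl(\tau_g\cap S)$.
Choose also a cycle action $e_g$ of $M(g)$ outside $\tau_g$. By
Lemma~\ref{gaplemma}(c), these actions form a set $I\subseteq S$ of size
at least $r+1$. The set
\[
\rho_g=(\tau_g\cap S)\cup(I-e_g)
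\]
omits $e_g$. It is cycle-breaking, since the added actions belong to nodes
whose gaps are absent. Lemma~\ref{second}, with $\rho=\rho_g$, $J=\{g\}$
and $k=1$, has $\Pi\cup K=\{e_g\}$, so it gives $e_g\notin\cl(\rho_g)$.
Since $\gamma\cup(I-e_g)\subseteq\cl(\rho_g)$, the set $I$ is independent
over $\gamma$. Again $\gamma$ is $r$-rich.
\end{proof}

\section{The Stochastic Setting}\label{stoch}

In this section $G$ is fully controllable and pure stochastic, with $n>1$
states. Strategies now have a linear description, and viability follows
without homology.

\subsection{Actions as Vectors}

Let $W\subset\mathbb{R}^V$ be the $(n-1)$-dimensional space of vectors
with coordinate sum zero. Writing $\delta_v$ for the standard basis
vectors, assign to each action $a$ the vector
\[
u_a=\delta_{\src(a)}-\sum_{t\in\trg(a)}p_a(t)\,\delta_t\in W.
\]
A set of actions is \emph{positively dependent} if some nontrivial
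nonnegative combination of its vectors is zero. It \emph{positively spans}
if every vector of the space is a nonnegative combination of its vectors.
We use the same terms in quotients of $W$.

\begin{lemma}[Linear Description of Strategies]\label{linear}
A set of actions is a strategy if and only if it is not positively
dependent in $W$. Moreover, $\frakA$ positively spans $W$.
\end{lemma}

\begin{proof}
A set that is not a strategy has a nonempty subset $\beta$ all of whose
targets lie in $\src(\beta)$. Choosing one action $a_v\in\beta$ at each
$v\in\src(\beta)$ defines a finite Markov chain. A stationary distribution
$\mu$ of this chain satisfies $\sum_v\mu_vu_{a_v}=0$.

Conversely, let $\beta$ be the support of a positive dependence. A target
of $\beta$ outside $\src(\beta)$ would give the sum a negative coordinate.
So no action of $\beta$ moves off $\src(\beta)$.

If $\frakA$ did not positively span $W$, some nonzero $x\in W$ would
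satisfy $\langle u_a,x\rangle\le0$ for all $a$. The set $Z$ of states at
which $x$ is largest is nonempty and proper. A strategy with goal
$V\setminus Z$ has an action $a$ that moves off $Z$. Then
$\langle u_a,x\rangle>0$, a contradiction.
\end{proof}

\subsection{Informative Action Release Sequences from Quotients}

For $\gamma\subseteq\sigma$, let
$W_\gamma=W/\operatorname{span}\{u_a\mid a\in\gamma\}$.

\begin{lemma}[Viability from Positive Spanning]\label{frame}
Let $\gamma\subseteq\sigma$, $B\subseteq\frakA$ and $r=\dim W_\gamma$.
Assume:
\begin{itemize}
\item[(i)] $B$ is inclusion-minimal among sets that positively span
$W_\gamma$.
\item[(ii)] For $\rho\subseteq B$, the set $\gamma\cup\rho$ is a strategy
if and only if $\rho$ is not positively dependent in $W_\gamma$.
\end{itemize}
Then $(\gamma,B\cap\sigma,r)$ is viable.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Write $\bar u_a$
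for the image of $u_a$ in $W_\gamma$.

Suppose first that $B\cap\sigma=\emptyset$. Choose an inclusion-minimal
$I\subseteq\sigma$ such that $\gamma\cup I$ blocks every $f\in B$. By
minimality and Fact~3, $I$ is independent over $\gamma$. For $f\in B$, the
set $(\gamma\cup I)+f$ has a positive dependence, which must involve $f$.
Hence $-\bar u_f$ is a nonnegative combination of the vectors of $I$ in
$W_\gamma$. It follows that $I$ positively spans $W_\gamma$. A positively
spanning set in dimension $r\ge1$ spans linearly and is linearly
dependent, so $|I|\ge r+1$. Thus $\gamma$ is $r$-rich.

Now let $a\in B\cap\sigma$. By (i), $\bar u_a$ is not a nonnegative
combination of the vectors of $B-a$, and in particular it is nonzero. On
the other hand, $-\bar u_a$ is such a combination: express it using $B$,
collect the terms in $\bar u_a$, and rescale. By Carath\'eodory's theorem
for cones, we may take the combination to be supported on a set
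$\rho\subseteq B-a$ whose vectors are linearly independent. By (ii),
$\gamma\cup\rho$ is a strategy and $(\gamma\cup\rho)+a$ is not. So
$a\notin\cl(\gamma)$ by Fact~2.

The set $B-a$ positively spans $W_{\gamma+a}$, which has dimension $r-1$.
Let $B'\subseteq B-a$ be minimal with this property. To verify (ii) for
$\gamma+a$ and $B'$, we show that $\rho\subseteq B'$ is positively
dependent in $W_{\gamma+a}$ exactly when $\rho+a$ is positively dependent
in $W_\gamma$.

A positive dependence of $\rho+a$ involves $\rho$, since $\bar u_a\ne0$,
and so projects to a positive dependence of $\rho$. Conversely, a positive
dependence of $\rho$ in $W_{\gamma+a}$ lifts to an equation
$\sum_{b\in\rho}\lambda_b\bar u_b=\lambda\,\bar u_a$. We have seen that
$\lambda>0$ is impossible. So $\lambda\le0$, and $\rho+a$ is positively
dependent.

By induction, $(\gamma+a,B'\cap\sigma,r-1)$ is viable, as required.
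\end{proof}

\begin{theorem}[Pure Stochastic Graphs]\label{thmstoch}
Assertions (a)--(c) of Theorem~\ref{main} hold for every maximal strategy
in a fully controllable pure stochastic graph with $n>1$ states.
\end{theorem}

\begin{proof}
By Lemma~\ref{linear}, there is a minimal $B\subseteq\frakA$ that
positively spans $W$, and it satisfies the hypotheses of Lemma~\ref{frame}
with $\gamma=\emptyset$. Now apply Lemma~\ref{count}.
\end{proof}

\section{Examples Attaining the Bounds}\label{extremal}

A strongly connected directed graph is fully controllable, and it is both
pure nondeterministic and pure stochastic. The following examples
therefore serve for both settings.

\subsection{A Directed Cycle}

In a directed cycle on $n>1$ states, the maximal strategies are the sets
of $n-1$ edges. Each contains exactly $(n-1)!$ iars of length $n-1$ and no
longer ones. This attains (c) for all $n$, and it attains (a) and (b)
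whenever the respective minimum is $(n-1)!$.

\subsection{A Cycle with Some Reversible Edges}

Let $n=p+q$ with $p\ge1$ and $q\ge2$. Divide the edges of a directed
$n$-cycle into a set $E$ of $p$ edges and further edges $c_1,\dots,c_q$.
Add the reverse $d_j$ of each $c_j$, and let $D=\{d_1,\dots,d_q\}$.

\begin{lemma}[Exact Counts]\label{ring}
The set $\sigma=E\cup D$ is a maximal strategy of this graph. It contains
exactly $2\,p!\,q!$ iars of length $n-1$, exactly $p!\,q!$ of length $n$,
and no longer ones.
\end{lemma}

\begin{proof}
The only simple directed cycles are the original one and the pairs
$\{c_j,d_j\}$. So the maximal strategies are of two kinds. Those of the
first kind contain $E$ and one edge of each pair, including at least one
$d_j$. Those of the second kind consist of all the $c_j$ and all but one
edge of $E$. The set $\sigma$ is of the first kind.

Since $q\ge2$, it follows that for $\gamma\subseteq\sigma$,
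\[
\cl(\gamma)=
\begin{cases}
\gamma, & \text{if }\gamma\subseteq E,\\
\gamma\cup E, & \text{otherwise.}
\end{cases}
\]
A sequence of distinct actions of $\sigma$ is therefore informative
exactly when its members from $E$ precede its members from $D$. There are
$p!\,q!$ such sequences using all $n$ actions. There are another $p!\,q!$
omitting one action of $E$, and another $p!\,q!$ omitting one action
of $D$.
\end{proof}

For $n\ge3$, the choice $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$
gives $2m_n$ iars of length $n-1$ and $3m_n$ of length at least $n-1$.
Together with the directed cycle and Theorems~\ref{thmnondet}
and~\ref{thmstoch}, this completes the proof of Theorem~\ref{main}.

\medskip
\noindent\textbf{Comment:} Purity cannot simply be dropped. For each
$n\ge4$, \cite[Section~6.1]{deception} gives a fully controllable graph
with both nondeterministic and stochastic actions in which some maximal
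strategy has only two actions. That strategy contains no iars of length
$n-1$.

\end{document}
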